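# THIRD-ORDER OPTIMAL QUICKEST CHANGE DETECTION IN MULTISTREAM DATA: GENERAL ERGODIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several data streams are monitored. At an unknown time an unknown subset of them switches to a law that is specified up to a continuous parameter. The observations may be dependent in time and across streams. In this generality the mixture Shiryaev procedure has been known to be optimal only to first order. For a geometric prior on the change point, we solve the Bayesian problem up to an additive $o(1)$ as the false alarm probability vanishes. The post-change model is assumed to be ergodic and to satisfy the classical regularity conditions of likelihood theory.

The main tool is a renewal theorem that needs no mixing, Markov or non-lattice assumption, because the unknown parameter supplies the necessary smoothing. The optimal procedure compares the mixture statistic with a threshold given by a Gittins-type index of the past, and we compute the delay that a constant threshold loses. Under additional integrability conditions we expand the optimal delay up to $o(1)$, and we characterize the attainable delays, as functions of the affected subset and the parameter, by a Kraft inequality.

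## 1. Introduction

A system that watches many channels usually knows how the data behave in the normal regime. It does not know which channels a disturbance will affect, or how strongly. A standard remedy is to average the likelihood ratio over both unknowns and to raise an alarm when the posterior odds of a change are large. This paper determines, to within a vanishing fraction of one observation, how quickly a change can be detected when the data are dependent.

Let $\nu$ be the change point, and let $\theta$ stand for the affected subset together with the post-change parameter. Among stopping times $T$ with $\mathsf P(T\le\nu)\le\alpha$, we want to minimize the mean delay as $\alpha\to0$. A procedure is first-order optimal if the ratio of its delay to the minimum tends to one. It is second-order optimal if the difference is bounded, and third-order optimal if the difference tends to zero.

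For a known post-change law, Shiryaev [20] found the exact solution for i.i.d. data. Yakir [24] found it for finite Markov chains, where the threshold depends on the current state. Higher-order approximations to the delay of the Shiryaev procedure were obtained for i.i.d. data by Tartakovsky and Veeravalli [23], and for hidden Markov models by Fuh and Tartakovsky [12].

For composite alternatives, the closest results concern independent observations. Pollak and Siegmund [19] expanded the mean sample size of mixture tests, and Pollak [18] proved these tests second-order minimax. Lorden [17] and Fellouris and Tartakovsky [11] constructed third-order optimal sequential tests. Fellouris and Sokolov [10] proved second-order optimality of multistream CUSUM procedures.

Our starting point is the work of Tartakovsky [21]. He proved that the double-mixture Shiryaev procedure is first-order optimal for general dependent multistream models. Its delay is asymptotic to $|\log\alpha|/(I_\theta+\mu)$, where $I_\theta$ is the Kullback–Leibler rate and $\mu$ is the tail exponent of the prior. He regarded higher-order approximations as infeasible for general dependent data; see [21, Section 10] and [22, Remark 3].

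The obstacle is the overshoot. Nonlinear renewal theory [15] rests on a renewal theorem, and ergodicity of the increments does not imply one. The available theorems assume a Markov structure or weak dependence, together with a non-lattice condition [1, 3, 16].

We show that this obstacle disappears when the post-change parameter is continuous and unknown. There are three main results.

1. In every regular ergodic family, the overshoot of the mixture statistic and the data around the stopping time have a joint limit law. The convergence holds in measure with respect to $\theta$ (Theorem 4.1).
2. Under the same assumptions, an explicit index procedure is third-order optimal (Theorem 6.1). The procedure of [21] is slower than an index procedure by a computable amount, which can be strictly positive (Corollary 6.1 and Section 8.1).
3. Under additional integrability conditions, the bound
$$
(I_\theta+\mu)\,\mathsf E_\theta(T-\nu)^+\le|\log\alpha|+\frac{d_\theta}{2}\log|\log\alpha|+c_\theta+\psi(\theta)+o(1)
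$$
is attainable if and only if $\int e^{-\psi(\theta)}d\theta\le1$. Here $d_\theta$ is the number of unknown parameters, $c_\theta$ is explicit, and $o(1)$ is meant in $L^1(d\theta)$ (Theorem 7.1).

To our knowledge, third-order optimality in this Bayesian problem is new even for i.i.d. data with a continuous unknown parameter.

Sections 2 and 3 describe the model, the assumptions and the procedures. Section 4 proves the renewal theorem. Section 5 gives a lower bound for the risk, and Section 6 shows that it is attained. Section 7 expands the optimal delay, Section 8 treats examples, and Section 9 contains remarks. Three proofs are deferred to the Appendix.

## 2. A multistream model and the double-mixture procedure

### 2.1. The model

The observation $X_n$ collects the readings of $N$ streams at time $n$, along with any side information. It takes values in a standard Borel space $\mathcal X$. Put $\mathcal F_n=\sigma(X_1,\dots,X_n)$.

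The affected subset $\mathcal B$ belongs to a given class of subsets of $\{1,\dots,N\}$. For each $\mathcal B$, the parameter ranges over a compact convex set $\Theta_{\mathcal B}\subset\mathbb R^{d_{\mathcal B}}$ with nonempty interior, where $d_{\mathcal B}\ge1$. Let $\Theta$ be the disjoint union of these sets, so that $\theta\in\Theta$ also identifies $\mathcal B$. We write $d=d_\theta=d_{\mathcal B}$, and $d\theta$ for Lebesgue measure on each piece.

Let $\mathsf P_\infty$ be the law of the data without a change, and $\mathsf P_{k,\theta}$ their law when $X_k$ is the last pre-change observation. These measures agree on $\mathcal F_k$. On $\mathcal F_n$ with $n>k$ they are equivalent, with log-likelihood ratio
$$
\lambda_\theta(k,n)=\sum_{t=k+1}^n z_\theta(k,t).
$$
The conditional log-likelihood ratios $z_\theta(k,t)$ are twice continuously differentiable on each $\Theta_{\mathcal B}$.

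The change point has the prior $\pi_k=\rho(1-\rho)^k$, $k\ge0$, with fixed $\rho\in(0,1)$. Put $\mu=-\log(1-\rho)$. The mixing distribution is $W(d\theta)=w(\theta)d\theta$, where $w$ is continuous and positive on each $\Theta_{\mathcal B}$. Averaging $\mathsf P_{k,\theta}$ over $k$ gives $\mathsf P_\theta$. Averaging further over $W$ gives the joint law $\mathsf P$ of $\nu$, $\theta$ and the data.

### 2.2. The double-mixture procedure

The procedure of [21], with threshold $e^a$, is
$$
\tau_a=\inf\{n\ge1:Z_n\ge a\},\qquad 
Z_n=\log\sum_{k=0}^{n-1}\rho e^{\mu(n-k)}\int e^{\lambda_\theta(k,n)}\,W(d\theta).
$$
By Bayes' formula, $\mathsf P(\nu\ge n\mid\mathcal F_n)=(1+e^{Z_n})^{-1}$. For a finite stopping time $T\ge1$, define
$$
\mathsf{PFA}(T)=\mathsf P(T\le\nu)=\mathsf E(1+e^{Z_T})^{-1},\qquad D_\theta(T)=\mathsf E_\theta(T-\nu)^+ .
$$

**Lemma 2.1.** *For every finite stopping time $T$ and every $j\ge0$,*
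$$
\mathsf P(\tau_a>T+j)\le(1+e^a)e^{-\mu j}\,\mathsf{PFA}(T).
$$
*In particular, for $b>0$,*
$$
\mathsf P(\tau_a>n)\le(1+e^a)e^{-\mu n},\qquad \mathsf P(\tau_{a+b}-\tau_{a-b}>j)\le e^{2b-\mu j}.\tag{2.1}
$$

*Proof.* The prior is memoryless, so $\mathsf{PFA}(T+j)=e^{-\mu j}\mathsf{PFA}(T)$. On $\{\tau_a>T+j\}$ we have $(1+e^{Z_{T+j}})^{-1}>(1+e^a)^{-1}$. Apply Markov's inequality. For (2.1), take $T=n$ and $T=\tau_{a-b}$. ∎

## 3. Optimality problems, assumptions and index procedures

### 3.1. The problems

Let $v(\theta)$ be a measurable weight, bounded away from $0$ and $\infty$. The constrained problem is to minimize $\int vD_\theta(T)\,dW$ over the class $\mathbb C(\alpha)=\{T:\mathsf{PFA}(T)\le\alpha\}$. The unconstrained problem is to minimize
$$
\mathcal R_a(T)=e^a\,\mathsf{PFA}(T)+\int vD_\theta(T)\,dW .
$$
For $v=1$ and $c=e^{-a}$, the quantity $c\,\mathcal R_a(T)$ is the average risk of [21] with cost $c$ per unit of delay. We solve both problems up to $o(1)$.

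### 3.2. Assumptions

Let $\Omega=\mathcal X^{\mathbb Z}$, let $U$ be the left shift on $\Omega$, and put $\mathcal G_n=\sigma(X_j:j\le n)$. For a function of the parameter, $\|\cdot\|$ denotes the $C^2(\Theta_{\mathcal B})$ norm. The following conditions are assumed throughout, for all $k$ and all $\theta$ in a Borel set of full measure.

**C1.** *There is a stationary ergodic law $\bar{\mathsf P}_\theta$ on $\Omega$ such that $\mathsf P_{k,\theta}\ll\bar{\mathsf P}_\theta$ on $\mathcal F_\infty$. The map $\theta\mapsto\bar{\mathsf P}_\theta$ is measurable and injective.*

**C2.** *There are $\mathcal G_0$-measurable functions $\ell_\vartheta$, twice continuously differentiable in $\vartheta\in\Theta_{\mathcal B}$, such that $\bar{\mathsf E}_\theta\|\ell\|<\infty$ and*
$$
\sum_{n>k}\|z(k,n)-\ell\circ U^n\|<\infty\qquad \bar{\mathsf P}_\theta\text{-a.s.}
$$

**C3.** *The rate $I_\theta=\bar{\mathsf E}_\theta\ell_\theta$ is bounded in $\theta$, and $\bar{\mathsf E}_\theta\ell_\vartheta<I_\theta$ for $\vartheta\in\Theta_{\mathcal B}\setminus\{\theta\}$. Moreover,*
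$$
\bar{\mathsf E}_\theta[e^{-\ell_\theta}\mid\mathcal G_{-1}]=1,\qquad \bar{\mathsf E}_\theta[\nabla\ell_\theta\mid\mathcal G_{-1}]=0,
$$
*and the Fisher information $J_\theta=\bar{\mathsf E}_\theta[\nabla\ell_\theta\nabla\ell_\theta^\top]=-\bar{\mathsf E}_\theta\nabla^2\ell_\theta$ is positive definite.*

These are conditions of the usual Wald–Cramér type for ergodic time series. We extend $\mathsf P_{k,\theta}$ to $\Omega$ by giving the unobserved coordinates $(X_j)_{j\le0}$ the conditional law, given $\mathcal F_\infty$, that they have under $\bar{\mathsf P}_\theta$. Then $\mathsf P_{k,\theta}\ll\bar{\mathsf P}_\theta$ on $\Omega$. The subscript $\theta$ is often omitted.

Define
$$
Y=\ell_\theta+\mu,\qquad m=m_\theta=I_\theta+\mu,\qquad S_0=0,\qquad S_n-S_{n-1}=Y\circ U^n\quad(n\in\mathbb Z).
$$
By Jensen's inequality, $m\ge\mu$. For a bounded $\mathcal G_0$-measurable function $h$, put
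$$
M^h=\sup_{j\ge0}\big(S_{-j}+h\circ U^{-j}\big),\qquad M=M^0 .
$$
Since $\bar{\mathsf E}e^{S_{-j}}=e^{-\mu j}$, we have $1\le\bar{\mathsf E}e^M\le1/\rho$.

### 3.3. Index procedures

Let $\bar{\mathsf E}_\omega$ denote expectation over the future given the past $(\omega_j)_{j\le0}$, under $\bar{\mathsf P}_\theta$. Define the index
$$
g_\theta(\omega)=\sup_{\tau\ge1}\frac{\bar{\mathsf E}_\omega[1-e^{-S_\tau}]}{\bar{\mathsf E}_\omega\tau}
=\rho\,\sup_{\tau\ge1}\frac{\bar{\mathsf E}_\omega\sum_{j=0}^{\tau-1}e^{-S_j}}{\bar{\mathsf E}_\omega\tau},\tag{3.1}
$$
where $\tau$ runs over bounded stopping times. The two expressions agree because $\bar{\mathsf E}[e^{-Y}\mid\mathcal G_{-1}]=1-\rho$. Clearly $\rho\le g_\theta\le1$.

This is an index in the sense of Gittins [13]. It measures the fastest relative rate at which further sampling can reduce the posterior odds against a change.

For a bounded, jointly measurable function $h_\theta(\omega)$ that depends only on the past, let
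$$
T_a^h=\inf\{n\ge1:Z_n+\hat h_n\ge a\},\qquad \hat h_n=\mathsf E[h_\theta\circ U^n\mid\mathcal F_n].
$$
Let $q$ be a probability density on $\Theta$ that is bounded away from $0$ and $\infty$. The corresponding *index procedure* is
$$
T_{\alpha,q}=\inf\Big\{n\ge1:\ Z_n\ge|\log\alpha|+\mathsf E\Big[\log\frac{w(\theta)\,g_\theta\circ U^n}{m_\theta\, q(\theta)}\ \Big|\ \mathcal F_n\Big]\Big\}.\tag{3.2}
$$

## 4. A renewal theorem for the mixture statistic

Fix $\theta$ and define
$$
\sigma(t)=\min\{n\in\mathbb Z:S_n\ge t\},\qquad \xi(t)=(U^{\sigma(t)}\omega,\ S_{\sigma(t)}-t),\qquad L=(Y-M\circ U^{-1})^+ .
$$
Thus $L$ is the amount by which the running maximum of $S$ grows at time $0$. Since $M=(M\circ U^{-1}-Y)^+$,
$$
L=Y+M-M\circ U^{-1},\qquad LM=0,\qquad \bar{\mathsf E}L=m.\tag{4.1}
$$

Equip $\hat\Omega=\{(\omega,r):0\le r<L(\omega)\}$ with the probability measure $\hat{\mathsf P}_\theta=m^{-1}\bar{\mathsf P}_\theta(d\omega)\,dr$. Note that $(\omega,r)\in\hat\Omega$ if and only if $\sigma(-r)=0$. The maps $\varphi_t(\omega,r)=\xi(t-r)$ form the special flow over the transformation that $U$ induces on $\{L>0\}$. This flow preserves $\hat{\mathsf P}_\theta$ and is ergodic [8, Chapters 1 and 11]. It need not be mixing.

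**Theorem 4.1.** *Assume C1–C3. Every sequence of thresholds $a\to\infty$ has a subsequence along which*
$$
\mathsf E_{k,\theta}\,F(U^{\tau_a}\omega,\ Z_{\tau_a}-a)\longrightarrow\hat{\mathsf E}_\theta F\tag{4.2}
$$
*for almost every $\theta$, every $k$, and every bounded measurable $F(\omega,r)$ that is right-continuous in $r$.*

*Consequently, (4.2) holds in $L^1(d\theta)$ as $a\to\infty$ without restriction. In this statement $F$ may also depend boundedly and measurably on $\theta$.*

The proof has three parts. The normalized score is asymptotically independent of the flow. Under a local alternative $\theta+y/\sqrt a$ with large $|y|$, the score therefore spreads the effective threshold over a long interval, and the ergodic theorem applies. Finally, Lebesgue measure is insensitive to the shift $y/\sqrt a$. The last device is borrowed from Bahadur's treatment of superefficiency [2].

Let $\mathcal N$ be the standard normal law on $\mathbb R^d$, and put
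$$
\Delta_n=(nJ_\theta)^{-1/2}\sum_{t=1}^n\nabla\ell_\theta\circ U^t,\qquad n_a=\lfloor a/m\rfloor,\qquad a^*=a+\frac d2\log n_a .
$$
The summands are stationary, ergodic, square-integrable martingale differences. The conditional central limit theorem for such sequences [9] states that, for every $l$ and every bounded continuous $\Psi$,
$$
\bar{\mathsf E}[\Psi(\Delta_n)\mid\mathcal G_l]\to\int\Psi\,d\mathcal N\quad\text{in }L^1(\bar{\mathsf P}).\tag{4.3}
$$
Doob's maximal inequality gives, for arbitrary random times $n'=n'_a$,
$$
n'/n_a\to1\ \text{in probability}\quad\Longrightarrow\quad\Delta_{n'}-\Delta_{n_a}=o_P(1).\tag{4.4}
$$
This holds under any law that is absolutely continuous with respect to $\bar{\mathsf P}$.

The next lemma is proved in the Appendix.

**Lemma 4.1.** *For almost every $\theta$ and every $k$, the following hold under $\mathsf P_{k,\theta}$. We have $\tau_a/a\to1/m$ a.s. There is a finite random variable $K$ such that, with $t_a=a^*-K-\frac12|\Delta_{n_a}|^2$ and $n'$ as in (4.4),*
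$$
Z_{n'}-a=S_{n'}-t_a+o_P(1),\tag{4.5}
$$
$$
\lambda_{\theta+y/\sqrt a}(k,n')-\lambda_\theta(k,n')=u^\top\Delta_{n_a}-\tfrac12|u|^2+o_P(1),\qquad u=(J_\theta/m)^{1/2}y,\tag{4.6}
$$
*for each $y\in\mathbb R^d$. For every $\varepsilon>0$,*
$$
\mathsf P_{k,\theta}\{\sigma(t_a-\varepsilon)\le\tau_a\le\sigma(t_a+\varepsilon)\}\to1.\tag{4.7}
$$

For $u\in\mathbb R^d$, define the truncated Gaussian likelihood ratio
$$
\Psi_u(x)=\exp\big(\min\{u^\top x-\tfrac12|u|^2,\ |u|^2\}\big).
$$

**Lemma 4.2.** *Let $\theta$, $k$ and $t_a$ be as in Lemma 4.1. Let $\Phi:\hat\Omega\to[0,1]$ be measurable, with $|\Phi\circ\varphi_s-\Phi|\le C|s|$ for all $s$. Then*
$$
\liminf_{|u|\to\infty}\ \liminf_{a\to\infty}\ \mathsf E_{k,\theta}\big[\Psi_u(\Delta_{n_a})\,\Phi(\xi(t_a))\big]\ge\hat{\mathsf E}\Phi .
$$

*Proof.* **Step 1: reduction to the flow.** Split $\mathsf P_{k,\theta}$ according to the first $i\ge0$ with $L\circ U^i>0$. Move the time origin to $i$, and draw $r$ uniformly from $[0,L)$. This represents $\mathsf P_{k,\theta}$ as a countable sum of measures $f\,d\hat{\mathsf P}$ with $f\ge0$. After a further splitting, each $f$ is bounded.

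In the new coordinates, $\xi(t)$ equals $\varphi_{t-K'}$ for a finite random variable $K'$ that does not depend on $t$. We absorb $K'$ into $K$. Moving the origin changes $\Delta_n$ by only $o_P(1)$. By Fatou's lemma, it now suffices to prove that, for bounded $f$ and finite $K$,
$$
\lim_{|u|\to\infty}\limsup_{a\to\infty}\Big|\hat{\mathsf E}\big[f\,\Psi_u(\Delta_{n_a})\,\Phi\circ\varphi_{t_a}\big]-\hat{\mathsf E}f\ \hat{\mathsf E}\Phi\Big|=0.\tag{4.8}
$$

**Step 2: asymptotic independence.** Let $\Psi$ be bounded and continuous with $\int\Psi\,d\mathcal N=0$. Let $t=a^*-c$ for a constant $c$. We claim that, for every bounded $f$,
$$
\hat{\mathsf E}\big[f\,\Psi(\Delta_{n_a})\,\Phi\circ\varphi_t\big]\to0.\tag{4.9}
$$
By approximation in $L^1$, we may assume that $f$ is measurable with respect to $r$ and $\mathcal G_l$ for some $l\ge0$.

Let $\mathcal H_0$ be generated by $r$ and $\mathcal G_0$, and put $\mathcal H_s=\varphi_s^{-1}\mathcal H_0$. Since $Y$ is $\mathcal G_0$-measurable, the past and the overshoot at one level determine those at all lower levels. Hence $\mathcal H_s$ increases with $s$, and $\mathcal H_{-\infty}=\bigcap_s\mathcal H_s$ is invariant under the flow.

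Fix $s>0$ and put $n'=\sigma(t-s-r)$. For $t\ge s$, the $\sigma$-field $\mathcal H_{t-s}$ determines $r$, $n'$ and all $X_j$ with $j\le n'$. Also $n'/n_a\to1$ a.s. By (4.4), the variable $f\,\Psi(\Delta_{n_a})$ differs by $o(1)$ in $L^1$ from the $\mathcal H_{t-s}$-measurable variable $f\,\Psi(\Delta_{n'})1\{n'>l\}$. So, at a cost of $o(1)$, we may replace $\Phi\circ\varphi_t$ in (4.9) by
$$
\hat{\mathsf E}[\Phi\circ\varphi_t\mid\mathcal H_{t-s}]=\hat{\mathsf E}[\Phi\mid\mathcal H_{-s}]\circ\varphi_t .
$$
The $L^1$ distance from this variable to $\hat{\mathsf E}[\Phi\mid\mathcal H_{-\infty}]\circ\varphi_t$ does not depend on $t$. By the reverse martingale theorem, it tends to zero as $s\to\infty$.

The variable $\hat{\mathsf E}[\Phi\mid\mathcal H_{-\infty}]\circ\varphi_t$ is $\mathcal H_0$-measurable for every $t$. Given $r$ and $\mathcal G_l$, the future has the same law under $\hat{\mathsf P}$ as it has under $\bar{\mathsf P}$ given $\mathcal G_l$. Conditioning on $r$ and $\mathcal G_l$ and using (4.3) proves (4.9).

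Now approximate $K$ in probability by a variable with finitely many values. Decompose $\Psi_u$ on a large ball by a fine continuous partition of unity. Apply (4.9) to each piece, after centering it, and use the Lipschitz property of $\Phi$. This gives
$$
\hat{\mathsf E}\big[f\,\Psi_u(\Delta_{n_a})\,\Phi\circ\varphi_{t_a}\big]
=\hat{\mathsf E}\Big[f\int\Phi\circ\varphi_{a^*-K-|x|^2/2}\ \Psi_u(x)\,\mathcal N(dx)\Big]+o(1).\tag{4.10}
$$

**Step 3: averaging.** As $|u|\to\infty$, the total variation distance between $\Psi_u\,d\mathcal N$ and the law of $G+u$, where $G\sim\mathcal N$, tends to zero. Let $p_u$ be the density of $|G+u|^2/2$, and put
$$
\Phi_u=\int\Phi\circ\varphi_{-y}\ p_u(y)\,dy .
$$
Up to an error that vanishes as $|u|\to\infty$, uniformly in $a$, the main term in (4.10) is $\hat{\mathsf E}[f\,\Phi_u\circ\varphi_{a^*-K}]$.

The variable $|G+u|^2/2$ is distributed as $(G_1+|u|)^2/2$ plus an independent term. After centering by $|u|^2/2$ and scaling by $|u|$, the density of $(G_1+|u|)^2/2$ converges pointwise to the standard normal density. It therefore converges in $L^1$. Hence, for each $s$,
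$$
\sup|\Phi_u\circ\varphi_s-\Phi_u|\le\int|p_u(y+s)-p_u(y)|\,dy\to0 .
$$
This has two consequences. First, $K$ can be dropped from $\Phi_u\circ\varphi_{a^*-K}$, uniformly in $a$. Second, replacing $\Phi$ by its average over a fixed flow interval changes $\Phi_u$ by $o(1)$. The mean ergodic theorem then gives $\Phi_u\to\hat{\mathsf E}\Phi$ in $L^1(\hat{\mathsf P})$. Since $\varphi_{a^*}$ preserves $\hat{\mathsf P}$, (4.8) follows. ∎

*Proof of Theorem 4.1.* **Step 1: local alternatives.** Suppose first that $F$ takes values in $[0,1]$, depends on $\omega$ only through $X_{-j},\dots,X_j$, and is uniformly Lipschitz in $r$. The statistic
$$
F_a=F(U^{\tau_a}\omega,Z_{\tau_a}-a)\,1\{j<\tau_a<\infty\}
$$
is $\mathcal F_{\tau_a+j}$-measurable and does not involve $\theta$. Fix $k$ and $\mathcal B$. Put $\bar F_a(\theta)=\mathsf E_{k,\theta}F_a$ and $\bar F(\theta)=\hat{\mathsf E}_\theta F$ on $\Theta_{\mathcal B}$, and extend both functions by zero to $\mathbb R^d$.

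Let $\theta$ be an interior point at which Lemma 4.1 holds. For $\varepsilon>0$, set
$$
\Phi(\omega,r)=F(\omega,r)\,\min\{1,\ r/\varepsilon,\ (L(\omega)-r)/\varepsilon\}.
$$
This function is Lipschitz along the flow. If $\Phi(\xi(t_a))>\delta$, then $\sigma(t_a-\varepsilon\delta)=\sigma(t_a+\varepsilon\delta)$. Hence (4.5) and (4.7) give $F_a\ge\Phi(\xi(t_a))-o_P(1)$.

Change measure at time $\tau_a+j$ and use (4.6). We obtain
$$
\bar F_a(\theta+y/\sqrt a)\ge\mathsf E_{k,\theta}\big[\Psi_u(\Delta_{n_a})\,\Phi(\xi(t_a))\big]-o(1).
$$
Apply Lemma 4.2 and let $\varepsilon\to0$. Then repeat the argument for $1-F$. Together the two bounds give
$$
\lim_{|y|\to\infty}\limsup_{a\to\infty}\big|\bar F_a(\theta+y/\sqrt a)-\bar F(\theta)\big|=0\quad\text{for almost every }\theta.\tag{4.11}
$$

**Step 2: removing the shift.** By translation invariance of Lebesgue measure,
$$
\int|\bar F_a-\bar F|\,d\theta\le\int|\bar F_a(\theta+y/\sqrt a)-\bar F(\theta)|\,d\theta+\int|\bar F(\theta+y/\sqrt a)-\bar F(\theta)|\,d\theta .
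$$
The last integral tends to zero as $a\to\infty$, because translation is continuous in $L^1$. By (4.11), Fatou's lemma and bounded convergence, the first integral on the right tends to zero when $a\to\infty$ and then $|y|\to\infty$. Thus $\bar F_a\to\bar F$ in $L^1(d\theta)$.

**Step 3: general test functions.** Take a countable generating algebra of cylinder events $A$. Take also a countable convergence-determining family of Lipschitz functions $\chi:[0,\infty)\to[0,1]$ that contains $1$. A diagonal argument gives a subsequence along which (4.2) holds for almost every $\theta$, all $k$, and all products $1_A(\omega)\chi(r)$. Fix such a $\theta$.

To pass to arbitrary events $A$, it suffices to show that
$$
\limsup_a\mathsf P_{k,\theta}(U^{\tau_a}\omega\in A)\to0\quad\text{as }\bar{\mathsf P}(A)\to0 .
$$
As in Lemma 4.2, we may work with a measure $f\,d\hat{\mathsf P}$ with $f$ bounded. The variables $t_a-a^*$ are tight. So, for large $c$ and outside an event of small probability, $\tau_a$ lies between the passage times that define $\varphi_{a^*-c}$ and $\varphi_{a^*+c}$.

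The number of steps between these two times has a $\hat{\mathsf P}$-law that does not depend on $a$. Outside another event of small probability it is at most some fixed $j$. On the remaining event, $U^{\tau_a}\omega\in A$ forces the path component of $\varphi_{a^*-c}$ into $A'=\bigcup_{i=0}^jU^{-i}A$. This has $\hat{\mathsf P}$-probability $\bar{\mathsf E}[L;A']/m$, which tends to zero with $\bar{\mathsf P}(A)$.

Thus (4.2) holds for $1_A\chi$ with any event $A$ and any bounded continuous $\chi$. Uniform approximation on bounded ranges of $r$ extends it to all bounded $F$ that are uniformly Lipschitz in $r$.

Finally, a right-continuous $F$ lies between the Lipschitz functions
$$
\inf_s\{F(\omega,s)+i|r-s|\}\quad\text{and}\quad\sup_s\{F(\omega,s)-i|r-s|\},
$$
where $s$ runs over the nonnegative rationals. As $i\to\infty$, both converge to $F$ at the continuity points of $F(\omega,\cdot)$. A right-continuous function has at most countably many discontinuities, so they converge $\hat{\mathsf P}$-a.e. ∎

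Below we pass to subsequences as in Theorem 4.1 without further comment.

## 5. An asymptotic lower bound for the average risk

We first solve a stationary stopping problem. For fixed $\theta$ and $v>0$, let
$$
V(\omega,x)=\inf_{\tau\ge0}\bar{\mathsf E}_\omega\big[e^{-x-S_\tau}+v\tau\big].
$$
Since $\bar{\mathsf E}_\omega\sum_{n\ge0}e^{-S_n}=1/\rho$, bounded stopping times give the same infimum. Thus $V$ is the limit of finite-horizon backward induction. In particular it is jointly measurable, also in $\theta$ and $v$. It is continuous in $x$, because $\bar{\mathsf E}_\omega e^{-S_\tau}\le1$.

By (3.1), $V(\omega,x)=e^{-x}$ if and only if $x+\log(v/g(\omega))\ge0$. This shows that $g$ is jointly measurable. It is optimal to stop on first entering this set [6]. Indeed, $V(U^n\omega,x+S_n)+vn$ is a nonnegative martingale up to the entrance time, and Fatou's lemma applies.

For a bounded $\mathcal G_0$-measurable $h$ and a constant $b>\sup|h|$, define
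$$
j_h(\omega,r)=\min\{j\ge0:\ r-b+S_j+h\circ U^j\ge0\},
$$
$$
\zeta_\theta(h)=\frac{\rho}{m}\,\bar{\mathsf E}e^{M^h},\qquad \kappa_\theta(h)=\frac{\bar{\mathsf E}[M-M^h]}{m}.
$$
Also put
$$
h^*=\log(\rho/g),\qquad M^*=M^{h^*},\qquad \Gamma_\theta=-\bar{\mathsf E}M^* .
$$

**Lemma 5.1.** (i) *We have*
$$
\hat{\mathsf E}\exp\{-(r-b+S_{j_h})\}=\zeta_\theta(h),\qquad \hat{\mathsf E}j_h=\kappa_\theta(h)+b/m .
$$

(ii) *We have $\bar{\mathsf E}e^{M^*}=1$ and*
$$
\Gamma_\theta=\min_h\big\{\log\bar{\mathsf E}e^{M^h}-\bar{\mathsf E}M^h\big\}.\tag{5.1}
$$
*A function $h$ attains the minimum if and only if $M^h-M^*$ is a.s. constant.*

*Proof.* (i) Put $\sigma^h(t)=\min\{n\in\mathbb Z:S_n+h\circ U^n\ge t\}$ and substitute $t=b-r$. Then $\hat\Omega$ becomes $\{\sigma(t-b)=0\}$, and on this set $j_h=\sigma^h(t)$. In the $n$th term below, we move the time origin to $n$ and the level origin to $S_n$:
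$$
\begin{aligned}
m\,\hat{\mathsf E}e^{-(r-b+S_{j_h})}
&=\sum_{n}\bar{\mathsf E}\int1\{\sigma(t-b)=0,\ \sigma^h(t)=n\}\,e^{t-S_n}dt\\
&=\sum_{n}\bar{\mathsf E}\int1\{\sigma(t-b)=-n,\ \sigma^h(t)=0\}\,e^{t}dt\\
&=\bar{\mathsf E}\int_{M^h\circ U^{-1}-Y}^{M^h}e^t\,dt=\rho\,\bar{\mathsf E}e^{M^h}.
\end{aligned}
$$
The last equality uses $\bar{\mathsf E}[e^{-Y}\mid\mathcal G_{-1}]=1-\rho$. In the same way,
$$
\begin{aligned}
m\,\hat{\mathsf E}j_h&=\sum_{n\ge0}\bar{\mathsf E}\int1\{\sigma(t-b)=0,\ \sigma^h(t)>n\}\,dt\\
&=\bar{\mathsf E}\int1\{\sigma(t-b)\le0<\sigma^h(t)\}\,dt=\bar{\mathsf E}[M+b-M^h].
\end{aligned}
$$

(ii) Take $v=\rho$ and $b$ larger than both $\sup|h|$ and $\sup|h^*|$. The stopping time $j_{h^*}$ is optimal for $V(\omega,r-b)$, and $j_h$ is a competitor. By (i), $h^*$ therefore minimizes $\bar{\mathsf E}[e^{M^h}-M^h]$. Adding a constant to $h$ adds the same constant to $M^h$. Optimizing over this constant gives $\bar{\mathsf E}e^{M^*}=1$ and (5.1).

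Let $h$ be another minimizer, normalized by $\bar{\mathsf E}e^{M^h}=1$. The function $\tilde M=(M^h+M^*)/2$ is bounded below and satisfies $\tilde M\ge\tilde M\circ U^{-1}-Y$. Hence $M^{\tilde M\wedge i}\uparrow\tilde M$ as $i\to\infty$. It follows that $\bar{\mathsf E}[e^{\tilde M}-\tilde M]$ is at least the minimum. Strict convexity of $e^x-x$ then forces $M^h=M^*$. The converse is clear. ∎

**Theorem 5.1.** *Assume C1–C3. Put $h^v_\theta=\log(v(\theta)/g_\theta)$, and choose $b>\sup|h^v|$ with $\rho e^b\ge2\sup v$. Then*
$$
\liminf_{a\to\infty}\Big[\inf_T\mathcal R_a(T)-\int vD_\theta(\tau_{a-b})\,dW\Big]\ge\int\Big[\zeta_\theta(h^v)+v\Big(\kappa_\theta(h^v)+\frac b{m_\theta}\Big)\Big]dW.\tag{5.2}
$$

*Proof.* Write $\tau=\tau_{a-b}$ and assume $a\ge b$. Only stopping times with $\mathsf ET<\infty$ matter. Since $\mathsf P(\nu=n\mid\mathcal F_n)=\rho\,\mathsf P(\nu\ge n\mid\mathcal F_n)$,
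$$
\mathcal R_a(T)=e^a+\mathsf E\sum_{n=0}^{T-1}\Big\{\mathsf E[v\,1\{\nu\le n\}\mid\mathcal F_n]-\rho e^a\,\mathsf P(\nu\ge n\mid\mathcal F_n)\Big\}.
$$
For $n<\tau$, the summand is at most $\sup v-\rho e^b/2\le0$. We may therefore assume $T\ge\tau$. Then
$$
\mathcal R_a(T)-\int vD_\theta(\tau)\,dW\ge\mathsf E\Big[\frac{e^a}{1+e^{Z_T}}+v\,(T-\tau);\ \tau>\nu\Big].\tag{5.3}
$$

Fix $k$, $\theta$ and a large number $H$. Put
$$
x=Z_\tau-a\ge-b,\qquad \omega_a=U^\tau\omega,\qquad c(j)=e^{-x-S_j(\omega_a)}+vj .
$$
Truncate the integrand in (5.3) at $H$. The result differs from $H\wedge c(T-\tau)$ by $o_P(1)$, uniformly in $T$. Indeed, both equal $H$ if $T-\tau>H/v$, and otherwise (4.5) applies at the finitely many times $\tau+j$ with $j\le H/v$.

Since $\mathsf P_{k,\theta}\ll\bar{\mathsf P}_\theta$, the total variation distance between their conditional laws given $\mathcal G_n$ tends to zero $\mathsf P_{k,\theta}$-a.s. This is the Blackwell–Dubins theorem [4]. Because $\tau\to\infty$, we may compute the conditional mean of $H\wedge c(T-\tau)$ given $\mathcal G_\tau$ under $\bar{\mathsf P}_\theta$, at a cost of $o(1)$.

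Let $j'$ be the smaller of $T-\tau$ and the first $j\ge0$ with $e^{-x-S_j(\omega_a)}\le v$. Then
$$
c(j')\le c(T-\tau),\qquad c(j')\le\Xi(\omega_a),\qquad\text{where }\ \Xi=e^b\sum_{n\ge0}e^{-S_n}.
$$
So $H\wedge c(T-\tau)\ge c(j')-(\Xi(\omega_a)-H)^+$. The conditional mean is therefore at least
$$
V(\omega_a,x)-\bar{\mathsf E}_{\omega_a}(\Xi-H)^+ .
$$
This is a bounded function of $\omega_a$ and of the overshoot $x+b$, and it is continuous in the overshoot.

Apply Theorem 4.1, let $H\to\infty$, and use Fatou's lemma in $(k,\theta)$. The left side of (5.2) is at least $\int\hat{\mathsf E}_\theta V(\omega,r-b)\,dW$. Since $j_{h^v}$ is optimal for $V(\omega,r-b)$, Lemma 5.1(i) identifies this integral with the right side of (5.2). ∎

## 6. Third-order asymptotic optimality of the index procedures

The following proposition, proved in the Appendix, gives the operating characteristics of $T_a^h$.

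**Proposition 6.1.** *Assume C1–C3, and let $h$ be as in Section 3.3. As $a\to\infty$,*
$$
e^a\,\mathsf{PFA}(T_a^h)\to\int\zeta_\theta(h)\,dW,\qquad D_\theta(T_a^h)-D_\theta(\tau_a)\to\kappa_\theta(h)\quad\text{in }L^1(d\theta).
$$

The procedure (3.2) corresponds to $a=|\log\alpha|$ and $h=h^*+\log\{m_\theta q/(\rho w)\}$. By Lemma 5.1(ii), $\zeta_\theta(h)=q/w$. Hence $\mathsf{PFA}(T_{\alpha,q})\sim\alpha$, and
$$
m_\theta\big[D_\theta(T_{\alpha,q})-D_\theta(\tau_{|\log\alpha|})\big]\to\bar{\mathsf E}_\theta M+\Gamma_\theta-\log\frac{m_\theta\, q(\theta)}{\rho\, w(\theta)}\quad\text{in }L^1(d\theta).\tag{6.1}
$$
Applying the proposition to $h-\varepsilon$ and letting $\varepsilon\to0$ slowly shows that an $o(1)$ increase of the threshold puts $T_{\alpha,q}$ in $\mathbb C(\alpha)$ without changing these limits. We assume that this has been done.

**Theorem 6.1.** *Assume C1–C3.*

(i) *As $a\to\infty$, $\ \inf_T\mathcal R_a(T)=\mathcal R_a(T_a^{h^v})+o(1)$.*

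(ii) *Let $q$ be proportional to $vw/m_\theta$. As $\alpha\to0$,*
$$
\inf_{T\in\mathbb C(\alpha)}\int vD_\theta(T)\,dW=\int vD_\theta(T_{\alpha,q})\,dW+o(1).
$$

(iii) *Let $p\ge1$, and let $q$ be proportional to $w/m_\theta^{\,p}$. As $\alpha\to0$,*
$$
\inf_{T\in\mathbb C(\alpha)}\mathsf E[(T-\nu)^+]^p=\mathsf E[(T_{\alpha,q}-\nu)^+]^p+o(|\log\alpha|^{p-1}).
$$

*Proof.* (i) Apply Proposition 6.1 to $h^v$ and to the constant function $b$, for which $T^b_a=\tau_{a-b}$ and $\kappa_\theta(b)=-b/m_\theta$. It follows that $T_a^{h^v}$ attains the bound (5.2).

(ii) Rescale $v$ so that $v=m_\theta q/w$, and put $a=|\log\alpha|$. By (i) and $\mathsf{PFA}(T_{\alpha,q})\sim\alpha$, uniformly in $T$,
$$
\int v\,[D_\theta(T)-D_\theta(T_{\alpha,q})]\,dW\ge1-\frac{\mathsf{PFA}(T)}{\alpha}-o(1).\tag{6.2}
$$
For $T\in\mathbb C(\alpha)$, the right side is at least $-o(1)$.

(iii) Let $a=|\log\alpha|$ and $T\in\mathbb C(\alpha)$. The stopping time $T'=T\wedge\tau_{a+b}$ is no later than $T$, and $\mathsf{PFA}(T')\le\alpha(1+e^{-b})$. By Lemma 2.1, $|T'-\tau_a|$ has exponential tails, uniformly in $a$ and $T$. By (2.1) and Lemma 4.1, $(\tau_a-\nu)^+/a\to1/m_\theta$ in $L^s(\mathsf P)$ for every finite $s$. The mean value theorem therefore gives
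$$
\mathsf E[(T'-\nu)^+]^p-\mathsf E[(\tau_a-\nu)^+]^p=p\,a^{p-1}\Big\{\int m_\theta^{1-p}[D_\theta(T')-D_\theta(\tau_a)]\,dW+o(1)\Big\}.
$$
The same identity holds with $T_{\alpha,q}$ in place of $T'$. Subtract the two identities, apply (6.2) to $T'$, and let $b\to\infty$. ∎

We can now measure what a constant threshold loses. Put
$$
G_\theta=\log\bar{\mathsf E}_\theta e^M-\bar{\mathsf E}_\theta M-\Gamma_\theta,\qquad \bar\zeta=\int\zeta_\theta(0)\,dW,\qquad q_0(\theta)=\frac{w(\theta)\zeta_\theta(0)}{\bar\zeta}.
$$

**Corollary 6.1.** *Assume C1–C3, and choose $a_\alpha$ so that $\mathsf{PFA}(\tau_{a_\alpha})\sim\alpha$. Then*
$$
D_\theta(\tau_{a_\alpha})-D_\theta(T_{\alpha,q_0})\to G_\theta/m_\theta\ge0\quad\text{in }L^1(d\theta).
$$
*If $g_\theta$ is a.s. constant, then $G_\theta=0$. If $g_\theta$ is not a.s. constant on $\{L>\log(1/\rho)\}$, then $G_\theta>0$.*

*Proof.* By Proposition 6.1, $a_\alpha=|\log\alpha|+\log\bar\zeta+o(1)$. The same proposition with constant $h$, together with monotonicity in the threshold, gives
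$$
m_\theta[D_\theta(\tau_{a_\alpha})-D_\theta(\tau_{|\log\alpha|})]\to\log\bar\zeta .
$$
Subtracting (6.1) with $q=q_0$ yields the stated limit.

By Lemma 5.1(ii), $G_\theta\ge0$, with equality if and only if $M^*-M$ is constant. Since $\log\rho\le h^*\le0$, on $\{L>\log(1/\rho)\}$ we have $M=0$ and $M^*=\log(\rho/g_\theta)$. The last two assertions follow. ∎

The loss $G_\theta/m_\theta$ does not depend on $w$, so no choice of mixing density removes it.

## 7. The optimal delay up to a vanishing term

An explicit expansion requires a version of Wald's identity and some uniform integrability. The next condition provides them. Its constants $C<\infty$ and $\varepsilon>0$ do not depend on $k$ or $\theta$.

**C4.** (a) *There is an $(\mathcal F_n)$-adapted sequence $\gamma_n=\gamma_\theta(k,n)$, $n\ge k$, such that $\lambda_\theta(k,n)-(n-k)I_\theta+\gamma_n$ is a $\mathsf P_{k,\theta}$-martingale. There is a centered $\mathcal G_0$-measurable $\bar\gamma$ such that $\bar\gamma,\ell_\theta\in L^2(\bar{\mathsf P}_\theta)$, $\gamma_n-\bar\gamma\circ U^n\to0$ a.s., and*
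$$
\bar{\mathsf E}_\theta[\ell_\theta+\bar\gamma-\bar\gamma\circ U^{-1}\mid\mathcal G_{-1}]=I_\theta .
$$

(b) *There are stopping times $k=t_0<t_1<\cdots$ such that the block sums*
$$
Q_i=\sum_{t_{i-1}<n\le t_i}\big(1+\|z(k,n)\|+|\gamma_{n-1}|+|\gamma_n|\big)
$$
*satisfy $\mathsf E_{k,\theta}Q_1^3\le C$ and $\mathsf E_{k,\theta}[Q_i^3\mid\mathcal F_{t_{i-1}}]\le C$ for $i\ge2$.*

(c) *There are $\mathcal F_{k+j}$-measurable estimators $\tilde\theta_j$, which may use $k$ and $\mathcal B$, such that $\mathsf P_{k,\theta}(\sqrt j\,|\tilde\theta_j-\theta|>x)\le Cx^{-\varepsilon}$ for all $j\ge1$ and $x>0$.*

All these objects are taken to be measurable in $\theta$. Part (a) is Gordin's decomposition [14]. Three more constants enter the expansion:

- $\varsigma_\theta^2$ is the $\bar{\mathsf P}_\theta$-variance of $\ell_\theta+\bar\gamma-\bar\gamma\circ U^{-1}$, which is the long-run variance of the log-likelihood ratio.
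- $\beta_\theta=\mathsf E_\theta\gamma_\theta(\nu,\nu)$ is the mean effect of the transient after the change.
- $\mathcal E_\theta$ is the conditional entropy of $\nu$ given $\mathcal F_\infty$ under $\mathsf P_\theta$.

The following proposition is proved in the Appendix.

**Proposition 7.1.** *Assume C1–C4. As $a\to\infty$, with remainder in $L^1(d\theta)$,*
$$
m_\theta D_\theta(\tau_a)=a+\frac{d_\theta}2\log\frac a{2\pi e\,m_\theta}+\log\frac{\sqrt{\det J_\theta}}{\rho\,w(\theta)}+\frac{m_\theta^2+\varsigma_\theta^2}{2m_\theta}-\bar{\mathsf E}_\theta M-\mathcal E_\theta-\beta_\theta+o(1).
$$

Define
$$
\mathcal A_\theta(\alpha)=|\log\alpha|+\frac{d_\theta}2\log\frac{|\log\alpha|}{2\pi e\,m_\theta}+\log\frac{\sqrt{\det J_\theta}}{m_\theta}+\frac{m_\theta^2+\varsigma_\theta^2}{2m_\theta}+\Gamma_\theta-\mathcal E_\theta-\beta_\theta .
$$
This quantity does not depend on $w$.

**Theorem 7.1.** *Assume C1–C4, and let $\alpha\to0$.*

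(i) *For every $q$ as in Section 3.3, $\ m_\theta D_\theta(T_{\alpha,q})=\mathcal A_\theta(\alpha)-\log q(\theta)+o(1)$ in $L^1(d\theta)$.*

(ii) *With $q$ proportional to $w/m_\theta$,*
$$
\inf_{T\in\mathbb C(\alpha)}\mathsf E(T-\nu)^+=\int\frac{\mathcal A_\theta(\alpha)-\log q(\theta)}{m_\theta}\,W(d\theta)+o(1).
$$

(iii) *Let $\psi$ be a bounded measurable function on $\Theta$. There exist $T_\alpha\in\mathbb C(\alpha)$ with*
$$
\int\big[m_\theta D_\theta(T_\alpha)-\mathcal A_\theta(\alpha)-\psi(\theta)\big]^+d\theta\to0\tag{7.1}
$$
*if and only if*
$$
\sum_{\mathcal B}\int_{\Theta_{\mathcal B}}e^{-\psi(\theta)}\,d\theta\le1 .
$$

*Proof.* Part (i) follows by adding (6.1) to Proposition 7.1. Part (ii) follows from (i) and Theorem 6.1(ii).

For (iii), put $s=\int e^{-\psi}d\theta$ and $q=e^{-\psi}/s$, so that $-\log q=\psi+\log s$. If $s\le1$, then $T_{\alpha,q}$ satisfies (7.1) by (i). Conversely, (i) and Theorem 6.1(ii) with $v=m_\theta q/w$ show that any $T_\alpha\in\mathbb C(\alpha)$ satisfy
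$$
\int\big[m_\theta D_\theta(T_\alpha)-\mathcal A_\theta(\alpha)-\psi(\theta)\big]q(\theta)\,d\theta\ge\log s-o(1).
$$
So (7.1) forces $s\le1$. ∎

## 8. Examples

### 8.1. Signals with unknown amplitudes in correlated channels

Let $(s_n)$ be any stationary ergodic sequence. We observe $X_n=(y_n,s_n)$, where
$$
y_n=A(s_n)\,\theta\,1\{n>\nu\}+\epsilon_n .
$$
The noise vectors $\epsilon_n$ are i.i.d. centered Gaussian with nonsingular covariance $\Sigma$, and are independent of $(s_n)$. The matrix $A(s)$ is diagonal, with $0<\mathsf EA_{ii}(s_0)^2<\infty$. The amplitudes $\theta_i$ vanish outside $\mathcal B$, and lie in a fixed compact interval of positive numbers for $i\in\mathcal B$.

With $A=A(s_0)$,
$$
\ell_\vartheta=\vartheta^\top A\Sigma^{-1}y_0-\tfrac12\vartheta^\top A\Sigma^{-1}A\vartheta,\qquad z(k,n)=\ell\circ U^n .
$$
The law $\mathsf P_{k,\theta}$ differs from the stationary one only in $k$ Gaussian means. The matrix $J_\theta$ is the $\mathcal B$-block of $\mathsf E[A\Sigma^{-1}A]$, which is positive definite. Also $I_\theta-\bar{\mathsf E}_\theta\ell_\vartheta=\frac12(\theta-\vartheta)^\top J_\theta(\theta-\vartheta)$. Hence C1–C3 hold, and Theorem 6.1 applies however strongly dependent the signal is.

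*Harmonic signals.* Suppose that $(s_n)$ is an ergodic rotation of a torus and that the $A_{ii}$ are trigonometric polynomials. The data are then not mixing. Each nonconstant character is a bounded coboundary, so C4(a) holds with a trigonometric polynomial $\bar\gamma(s_0)$. Part (b) holds with $t_i=k+i$. Least squares gives (c), since the Gram matrix of $j$ observations is $jJ_\theta+O(1)$. Thus Theorem 7.1 applies.

*A constant threshold can be strictly suboptimal.* Let $e_n$ be i.i.d. fair bits, $s_n=(e_n,e_{n+1})$, and $A(s_n)=e_n\,\mathrm{Id}$. The observer knows one step ahead whether the signal will be switched on. The index equals $g_0$ or $g_1$ according to the value of $e_1$.

If $e_1=1$, use in (3.1) the stopping time that takes a second step exactly when $S_1<0$. This gives $g_1>\rho$. If $e_1=0$, then $S_1=\mu$, and splitting off the first step in (3.1) gives
$$
g_0\le\max\{\rho,\ e^{-\mu}\max(g_0,g_1)\}<\max(g_0,g_1).
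$$
Hence $g_0<g_1$. The event $\{L>\log(1/\rho)\}$ has positive probability and is independent of $e_1$. By Corollary 6.1, $G_\theta>0$ for every $\theta$.

### 8.2. A change in the coefficients of a vector autoregression

Let $X_n=A_0X_{n-1}+\epsilon_n$, with a zero initial value and standard Gaussian noise in $\mathbb R^N$. After the change, the rows of $A_0$ indexed by $\mathcal B$ are replaced by unknown rows $\theta$, which gives a matrix $A_\theta$. Assume that the operator norms of all these matrices are at most a constant smaller than one. Discard the null set of $\theta$ for which some row in $\mathcal B$ is unchanged. Then C1–C3 hold with
$$
\ell_\vartheta=\tfrac12|X_0-A_0X_{-1}|^2-\tfrac12|X_0-A_\vartheta X_{-1}|^2 .
$$

For C4(a), let $\bar\gamma$ be the centered version of $\frac12\sum_{j\ge0}|(A_\theta-A_0)A_\theta^jX_0|^2$, and let $\gamma_n$ be the same function of the current state.

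For (b), let the $t_i$ be the successive visits to a large fixed ball. Because the recursion is a contraction, the return times have uniformly geometric tails. All moments of the process started in the ball are uniformly bounded, as are those of $X_k$. Hölder's inequality then bounds the third moments of the block sums.

For (c), use least squares projected onto $\Theta_{\mathcal B}$. The score has second moment $O(j)$, and the smallest eigenvalue of the Gram matrix is at least $j/4$ with probability $1-O(1/j)$. Only $x=O(\sqrt j)$ matters in (c), so it holds with $\varepsilon=2$. All our results therefore apply.

## 9. Discussion and remarks

1. For i.i.d. data the index is constant, and Lemma 5.1(ii) gives $g_\theta=m_\theta\zeta_\theta(0)$. This is the analogue of Lorden's threshold for one-sided tests [17]. In this case the procedure of [21] is third-order optimal for the weight $v=g_\theta$. For Markov data the index is a function of the current state, in agreement with the form of Yakir's solution [24].

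2. The terms of $\mathcal A_\theta(\alpha)$ that involve $d_\theta$ and $J_\theta$ are the familiar cost of mixing over a parameter [7, 19]. The link between renewal theorems and the tail $\sigma$-field of a special flow goes back at least to Blanchard [5]. Lemma 4.2 does not require this $\sigma$-field to be trivial. It uses only that the future score is asymptotically independent of it.

3. The results have definite limits. The prior is geometric, and $\rho$ and $N$ are fixed. Statements about individual $\theta$ hold in $L^1(d\theta)$, and we do not claim them at every point. The assumption $d_{\mathcal B}\ge1$ is essential to the proof, since for a known post-change law nothing smooths a lattice walk. Finally, C1–C3 require smoothness and asymptotic stationarity, which the first-order theory of [21] does not.

## Appendix: Proofs

**Proof of Lemma 4.1.** For $n\ge k$ and $\theta\in\Theta_{\mathcal B}$, put
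$$
\tilde S_n=\lambda_\theta(k,n)+\mu(n-k),\qquad \eta_n=\log\int_{\Theta_{\mathcal B}}e^{\lambda_\vartheta(k,n)-\lambda_\theta(k,n)}w(\vartheta)\,d\vartheta .
$$
For $n>k$, Bayes' formula gives
$$
Z_n=\log\rho+\tilde S_n+\eta_n+R_n,\qquad R_n=\log\frac{\mathsf P(\nu<n\mid\mathcal F_n)}{\mathsf P(\nu=k,\ \theta\in\Theta_{\mathcal B}\mid\mathcal F_n)}\ge0.\tag{A.1}
$$
The numerator tends to one $\mathsf P$-a.s. The denominator is a bounded martingale whose limit is a.s. positive on $\{\nu=k,\theta\in\Theta_{\mathcal B}\}$. So, for almost every $\theta$, $R_n$ has a finite limit $R_\infty$, $\mathsf P_{k,\theta}$-a.s. By C2, $\tilde S_n-S_n$ also converges a.s.

By C2 and the ergodic theorem in the separable Banach space $C^2(\Theta_{\mathcal B})$, we have $n^{-1}\lambda_\vartheta(k,n)\to\bar{\mathsf E}_\theta\ell_\vartheta$ in that space a.s. By C3, the limit has a unique maximum at $\theta$, with Hessian $-J_\theta$. For interior $\theta$, Laplace's method and Taylor's formula give, a.s.,
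$$
\eta_n=\log\frac{w(\theta)}{\sqrt{\det J_\theta}}+\frac d2\log\frac{2\pi}n+\frac12|\Delta_n|^2+o(1+|\Delta_n|^2).\tag{A.2}
$$
Hence, for a finite random variable $K$,
$$
Z_n=S_n-\frac d2\log n+\frac12|\Delta_n|^2+K+o(1+|\Delta_n|^2).
$$
Since $|\Delta_n|^2=o(n)$ a.s., we get $Z_n/n\to m$ and $\tau_a/a\to1/m$.

Relation (4.5) follows from (4.4) and the tightness of $\Delta_n$. Relation (4.6) follows from Taylor's formula and (4.4). Applying (4.5) at the times $\tau_a$ and $\sigma(t_a+\varepsilon)$ gives (4.7). ∎

**Proof of Proposition 6.1.** Choose $b>\sup|h|$ and write
$$
\tau=\tau_{a-b},\qquad \omega_a=U^\tau\omega,\qquad r_a=Z_\tau-(a-b).
$$
Then $\tau\le T_a^h\le\tau_{a+b}$.

By C1, the limiting frequencies of countably many cylinder events identify $\bar{\mathsf P}_\theta$. An injective Borel map has a Borel inverse, so $\theta$ is $\mathsf P$-a.s. a function of the data. Thus $\mathsf E[\psi(\theta)\mid\mathcal F_n]\to\psi(\theta)$ a.s. for every bounded measurable $\psi$.

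We claim that, for each $j\ge0$,
$$
\mathsf E\big|\hat h_{\tau+j}-h_\theta(U^j\omega_a)\big|\to0.\tag{A.3}
$$
Note that $\hat h_{\tau+j}=\mathsf E[h_\theta(U^j\omega_a)\mid\mathcal F_{\tau+j}]$. By the preceding paragraph, (A.3) holds when $h$ is a finite sum of bounded products $\psi(\theta)f(X_{-l},\dots,X_0)$. Such sums approximate a general $h$ in $L^1$ of the measure $W(d\theta)\,\hat{\mathsf P}_\theta(U^j\omega\in\cdot)$. By Theorem 4.1, the mean approximation error at time $\tau+j$ converges to this $L^1$ distance. Since conditional expectation is a contraction in $L^1$, (A.3) follows.

By (4.5) and (A.3), for each $j\ge0$,
$$
Z_{\tau+j}+\hat h_{\tau+j}-a=r_a-b+S_j(\omega_a)+h_\theta(U^j\omega_a)+o_P(1).
$$
Under $\hat{\mathsf P}_\theta$, the variable $r$ has a density given $\omega$. So the limit law of the right side has no atom at zero. Together with (2.1), this shows that
$$
\mathsf P\{T_a^h-\tau=j_h(\omega_a,r_a)\}\to1 .
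$$

The functions $j_h$ and $r-b+S_{j_h}$ are right-continuous in $r$. The variable $e^a/(1+\exp Z_{T_a^h})$ is bounded by $e^b$. By (2.1), $T_a^h-\tau$ has uniformly exponential tails. Theorem 4.1 and Lemma 5.1(i) therefore give the limit of $e^a\mathsf{PFA}(T_a^h)$, and also
$$
\mathsf E_\theta(T_a^h-\tau)\to\kappa_\theta(h)+b/m_\theta\quad\text{in }L^1(d\theta).
$$
Since $\mathsf P(\tau\le\nu)\to0$, the difference $D_\theta(T_a^h)-D_\theta(\tau)$ has the same limit. Subtracting the case $h=0$ completes the proof. ∎

**Proof of Proposition 7.1.** Write $\tau=\tau_a$ and use (A.1) with $k=\nu$. All variables evaluated at $\tau$ are considered on the event $\{\tau>\nu\}$, whose complement has probability at most $e^{-a}$. Constants $C$ may change from line to line, and $a$ is large.

By C4(b), (2.1) and the inequality $t_i\ge i$,
$$
\Big(\mathsf E\Big[\sum_iQ_i\,1\{t_{i-1}<\tau\}\Big]^2\Big)^{1/2}\le C\sum_{i\ge0}\mathsf P(\tau>i)^{1/2}\le Ca.\tag{A.4}
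$$
This justifies optional stopping in C4(a), which gives
$$
m_\theta D_\theta(\tau)=\mathsf E_\theta[\tilde S_\tau+\gamma_\tau-\gamma_\nu;\ \tau>\nu].\tag{A.5}
$$
Put $a'=a+\frac d2\log a-\log\rho$ and $\eta_n'=\eta_n+\frac d2\log a$. By (A.1),
$$
\tilde S_\tau=a'+(Z_\tau-a)-\eta'_\tau-R_\tau.\tag{A.6}
$$
Steps 1–4 show that $R_\tau$, $\eta'_\tau$, $Z_\tau-a$ and $\gamma_\tau$ are uniformly integrable under $\mathsf P$.

**Step 1: the term $R_\tau$.** Let $R^*=\sup_{n>\nu}R_n$. Stop the denominator in (A.1) when it first falls below $e^{-y}$. This gives
$$
\mathsf P(R^*>y)\le\sum_{k,\mathcal B}\min\{\pi_k,e^{-y}\}\le C(1+y)e^{-y}.
$$

**Step 2: the lower tail of $\eta'$.** Let $\delta$ be the distance from $\theta$ to the boundary of $\Theta_{\mathcal B}$. Restrict the integral defining $\eta_n$ to the ball of radius $\min(a^{-1/2},\delta)$ about $\theta$, and apply Jensen's inequality. The linear Taylor term averages to zero. Hence, for $\nu\le n\le\tau$,
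$$
\eta_n'\ge-\Lambda_a,\qquad \Lambda_a=C+d\log^+(1/\delta)+\frac Ca\sum_{\nu<t\le\tau}\|z(\nu,t)\| .
$$
Convexity of $\Theta_{\mathcal B}$ gives $W(\delta<x)\le Cx$. With (A.4), this shows that $\Lambda_a$ is bounded in $L^2(\mathsf P)$.

**Step 3: the upper tail of $\eta'_\tau$.** Under $\mathsf P_{k,\theta}$, the sequence $e^{\eta_n}$ is a nonnegative martingale with mean at most one. So $\mathsf P(\sup_n\eta_n>y)\le e^{-y}$. For $y>\log a$, this already gives $\mathsf P(\eta'_\tau>Cy)\le e^{-y}$.

Now let $1\le y\le\log a$ and $j=\lfloor ae^{-y}\rfloor$. Let $f_j$ be the uniform density on the ball of radius $e^y/\sqrt j$ about $\tilde\theta_j$. Given $\nu$ and $\mathcal B$, the posterior density of $\theta$ at time $n$ is $w(\theta)e^{-\eta_n}$. Therefore the nonnegative martingale
$$
e^{\eta_n}f_j(\theta)/w(\theta),\qquad n\ge\nu+j,
$$
has $\mathsf P$-mean at most one. By the maximal inequality and C4(c), we have $\sup_{n\ge\nu+j}\eta_n'\le Cy$ outside an event of probability $e^{-y}+Ce^{-\varepsilon y}$.

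It remains to bound $\mathsf P(\nu<\tau<\nu+j)$. Outside an event of probability $C(1+y)e^{-y}$, we have $\sup_n\eta_n+R^*\le2y\le a/2$. In that case, $\nu<\tau<\nu+j$ requires $(1+\mu)\sum_{i\le j}Q_i\ge a/2$. By Markov's inequality, this has probability at most $Cj/a\le Ce^{-y}$. Thus $(\eta_\tau')^+$ has uniformly exponential tails.

**Step 4: the overshoot and $\gamma_\tau$.** The variable $\Lambda'=\Lambda_a+(\eta'_\tau)^++R^*$ is bounded in $L^2(\mathsf P)$. By (A.1),
$$
\tilde S_{\tau-1}\le a'+\Lambda',\qquad \tilde S_\tau\ge a'-\Lambda' .
$$
Let $Q_{(\tau)}$ be the sum of the block that contains $\tau$. If this is block $i$ and $Q_i>y\ge\Lambda'$, then $|\tilde S_{t_{i-1}}-a'|\le(2+\mu)Q_i$. By C4(b), for $y\ge1$,
$$
\mathsf P(Q_{(\tau)}>y)\le\mathsf P(\Lambda'>y)+Cy^{-3}+C\,\mathsf E\sum_{n\ge\nu}\max\{y,|\tilde S_n-a'|\}^{-3}.
$$
Since $\mathsf P_{k,\theta}(\tilde S_{n+j}\le\tilde S_n+1\mid\mathcal F_n)\le e^{1-\mu j}$, the walk $\tilde S$ visits any unit interval at most $e/\rho$ times on average. Hence $\mathsf P(Q_{(\tau)}>y)\le Cy^{-2}$.

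We have $|\gamma_\tau|\le Q_{(\tau)}$ and $|\tilde S_\tau-a'|\le\Lambda'+(1+\mu)Q_{(\tau)}$. Both variables are therefore uniformly integrable. By (A.6), so is $Z_\tau-a$.

**Step 5: the limits.** Suppose that a family of variables is uniformly integrable under $\mathsf P$ and converges in $\mathsf P_\theta$-law for almost every $\theta$. Truncation shows that its $\mathsf P_\theta$-means then converge in $L^1(d\theta)$ to the means of the limits. We apply this to each term of (A.5) and (A.6).

First, $R_\tau\to R_\infty$. Since $\theta$ is a function of the data, $\mathsf E_\theta R_\infty=\mathcal E_\theta$.

Second, by (A.2), (4.3) and (4.4), the limit law of $\eta'_\tau$ has mean
$$
\log\frac{w(\theta)}{\sqrt{\det J_\theta}}+\frac d2\log(2\pi e\,m).
$$

Third, by Theorem 4.1, the limit law of $Z_\tau-a+\gamma_\tau$ has mean
$$
\hat{\mathsf E}[r+\bar\gamma]=\frac{\bar{\mathsf E}L^2+2\bar{\mathsf E}[L\bar\gamma]}{2m}.
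$$
To evaluate it, put $M'=M-\bar\gamma$ and $Y'=Y+\bar\gamma-\bar\gamma\circ U^{-1}$. By (4.1),
$$
M'-L=M'\circ U^{-1}-Y',\qquad LM'=-L\bar\gamma .
$$
Square the first identity, take expectations, and use $\bar{\mathsf E}[Y'\mid\mathcal G_{-1}]=m$. The result is
$$
\bar{\mathsf E}L^2+2\bar{\mathsf E}[L\bar\gamma]=m^2+\varsigma_\theta^2-2m\,\bar{\mathsf E}M .
$$

Finally, $\mathsf E_\theta[\gamma_\nu;\tau>\nu]\to\beta_\theta$ in $L^1(d\theta)$, because $|\gamma_\nu|\le Q_1$. Substituting these limits in (A.5) and (A.6) proves the proposition. ∎
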